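# Minimax regret on every decision set in combinatorial semi-bandit problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online combinatorial optimization with semi-bandit feedback are known to be tight for the worst decision set of a given size and for a few symmetric ones. We determine the long-horizon minimax regret of *every* decision set $S\subseteq\{0,1\}^d$ against adaptive adversaries, up to a factor $d^{o(1)}$. It equals $\sqrt T$ times the value of a simple concave program over the convex hull of $S$. For paths in any acyclic network, matchings in any bipartite graph and bases of any matroid, the formula is accurate up to polylogarithmic factors at polynomial horizons. The lower bound extends to side observations, for every value of the independence number. We complement it with an oracle-efficient algorithm that sees the observability graph only after acting. On every matroid and for every independence number, the two bounds agree up to logarithmic factors.

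## 1 Introduction

Suppose that we route one packet per round through a network and learn the delays on the links that it used. If there are $d$ links and routes have at most $m$ of them, we can guarantee a regret of order $\sqrt{mdT}$, and on some networks nothing better is possible [2]. However, we have to work with the network that we are given. If it consists of $m-1$ stages with two parallel links followed by one stage with $m^2$ parallel links, then learning each stage separately gives regret of order $m\sqrt T$, while the general bound is $m^{3/2}\sqrt T$ (this example is from [11]). Most networks do not split into independent stages. Which property of a network determines how hard it is to learn, and how much do we gain by also seeing the delays on some other links?

These questions belong to the framework of Kocák, Neu, Valko and Munos [7], who brought the side observations of Mannor and Shamir [12] and Alon et al. [1] to combinatorial decision sets. The learner selects a set of components, and a graph specifies which further components reveal their losses. Kocák et al. obtained regret $\tilde O(m^{3/2}\sqrt{\alpha T})$ efficiently, where $\alpha$ bounds the independence number of the graph. Wen [19] found the optimal rate $\tilde\Theta(m\sqrt T+\sqrt{\alpha mT})$ for the family of all $m$-sets, and showed that the worst decision sets have rate $\tilde\Theta(m\sqrt{\alpha T})$.

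For a general decision set, the optimal rate has been open even without side observations. The closest work is that of Zimmert, Luo and Wei [20], who proved an upper bound that depends on the decision set through an optimization problem. They showed that it is tight for the hypercube and, using [8], for $m$-sets, and they pointed out that no general lower bound was known. Under full information and a different normalization of the losses, Fan et al. [5] proved a nearly tight lower bound for every decision set.

In this paper, we prove the missing semi-bandit lower bound. We associate with each decision set a family of efficiently computable numbers $\Gamma_a$, and show the following.

- For every decision set and every $\alpha$, the long-horizon minimax regret is at least $d^{-o(1)}\Gamma_\alpha\sqrt T$. A polynomial horizon suffices if we give up a factor $d^{\varepsilon}$. For the standard combinatorial families, the loss is polylogarithmic.
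- Without side observations, this matches the bound of [20]. Their algorithm is therefore optimal up to $d^{o(1)}$ on all decision sets simultaneously.
- With side observations, a new algorithm called Round-IX has regret $\tilde O(\Gamma_{\nu(\alpha)}\sqrt T)$, where $\nu(\alpha)$ is determined by the faces of the decision polytope. This matches the lower bound for every $\alpha$ on all matroids, which include the assignment problem that motivated [7].

Our lower bounds use an adversary that reacts to past actions, as allowed in [2, 20]. We do not prove them for oblivious adversaries. For arbitrary decision sets and intermediate $\alpha$, a further gap of at most $\sqrt{\nu(\alpha)/\alpha}$ remains.

We first record a fact about random weights that keeps the horizon in our lower bound short. It is a higher-dimensional relative of the isolation lemma [15], and is proved in Appendix A. Call $v\in S$ *$\delta$-optimal* for a cost vector $c$ if $\langle c,v\rangle\le\min_{v'\in S}\langle c,v'\rangle+\delta$.

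**Lemma 1.** *Let $S\subseteq\{0,1\}^d$ be nonempty, $c\in\mathbb R^d$, $\delta>0$, and let $h$ be uniform on $[0,1]^d$. For every integer $M\ge1$, the probability that the $\delta$-optimal elements for $c+h$ have affine dimension at least $M$ is at most $(3d\sqrt\delta)^M$.*

## 2 Semi-bandit problems on arbitrary decision sets

Let $d\ge3$, let $S\subseteq\{0,1\}^d$ contain at least two actions, and let $P=\operatorname{conv}S$. We identify actions with their supports and write $x(N)=\sum_{i\in N}x_i$. All constants in asymptotic notation are absolute.

In round $t$, the adversary uses the past to choose losses $\ell_t\in[-1,1]^d$ and a directed graph $G_t$ on $[d]$ with independence number at most $\alpha\in[d]$. The learner simultaneously chooses $V_t\in S$. It then sees $G_t$ and the losses of the components of $V_t$ and of their out-neighbors. The regret is
$$R_T=\max_{v\in S}\mathbb E\sum_{t=1}^T\langle\ell_t,V_t-v\rangle,$$
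and $R_T^*(S,\alpha)$ is its minimax value. Ordinary semi-bandit feedback is the case $\alpha=d$. If all actions have the same size, restricting the losses to $[0,1]$ just halves the regret.

Fix any action $u$. Put $Z=\{i:u_i=0\}$, $D=\max_{v\in S}\|v-u\|_1$ and $\Pi_a=\{\pi\in[0,1]^d:\sum_i\pi_i\le a\}$. Our complexity measure is
$$\Gamma_a=D+\max_{x\in P,\ \pi\in\Pi_a}\ \sum_{i\in Z}\sqrt{\pi_ix_i},\qquad\text{so that}\qquad \Gamma_d=D+\max_{x\in P}\sum_{i\in Z}\sqrt{x_i}.$$
The objective is jointly concave, and another choice of $u$ changes $\Gamma_a$ by a factor of at most three. Scaling $\pi$ and the Cauchy–Schwarz inequality give
$$\Gamma_0=D,\qquad \Gamma_{ta}\le\sqrt t\,\Gamma_a\quad(t\ge1),\qquad \Gamma_{a+a'}\le\Gamma_a+\sqrt{a'D}.\tag{1}$$

### 2.1 Hard instances by withdrawing the signal

A hard instance needs noise with the right correlations. If $S$ consists of disjoint sets, the components of each set should share their noise, so that an action yields only one sample. If $S$ consists of all $m$-sets, shared noise helps the learner, who can probe $m$ different blocks at once. A general decision set can allow both kinds of actions, on many scales. The next definition isolates what the adversary needs.

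A *penalty* is an affine function $\sigma$ that is nonnegative on $S$. We write $\|\sigma\|$ for the maximum norm of its linear part, and call an action *cheap* if $\sigma(v)<1$.

A *cell system* with parameters $(\mu,\rho,s,Q,W)$ consists of disjoint subsets of $[d]$ called cells, a penalty $\sigma$, a point $y\in P$ and a matrix $F\in[-1,1]^{q\times d}$ with $q\le d$, subject to three conditions.

1. Each row of $F$ is assigned to a cell and vanishes outside it. Each cell has between $1$ and $\rho$ rows. Each action has at most $\mu$ components in the union of the cells.
2. Each cheap action meets at most $s$ cells, where $s\ge1$.
3. For each $\theta\in\{\pm1\}^q$ there is $z(\theta)\in P$ with $\sigma(z(\theta))\le1/(2d)$ and $\|F(z(\theta)-y)\|_2\le Q$. For uniform $\theta$, these points satisfy $\mathbb E\langle\theta,F(z(\theta)-y)\rangle\ge W>0$.

Given a cell system, the adversary charges a small multiple of the penalty and hides a weak signal with sign $\theta_j$ in each row $j$. It withdraws this signal once the row has been observed a prescribed number of times, before the learner can tell the sign. By the second condition, few signals are withdrawn, so the comparator $z(\theta)$ keeps most of its advantage. Adversaries that retract a change when it is probed were used for other purposes in [3, 13]. Appendix B proves the following.

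**Lemma 2.** *Given a cell system and $T\ge d^5(1+\|\sigma\|^2)$,*
$$R_T^*(S,\alpha)=\Omega\left(\frac{W^3}{\rho^{5/2}\mu Q}\sqrt{\frac{T\min\{1,\alpha/q\}}{s\log d}}\right).$$
*This holds with a fixed graph, known to the learner, that is a disjoint union of at most $\alpha$ cliques.*

### 2.2 Lower bounds for every decision set

Our main result follows by finding a good cell system in an arbitrary decision set.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every $S$, every $\alpha$, every $\varepsilon\ge(\log\log d/\log d)^{1/4}$ and every $T\ge d^{\kappa/\varepsilon}$,*
$$R_T^*(S,\alpha)=\Omega\left(d^{-\kappa\varepsilon}\,\Gamma_\alpha\sqrt T\right).$$

*Proof sketch.* We reduce to $n$ components that can all be played with probability $1/k$, and ignore factors $d^{O(\varepsilon)}$. We choose a penalty that makes the rank $r$ of the cheap actions small while they still cover many of these components. By Lemma 1, we can preserve any $N$ linear statistics of a point while moving it to a set of rank $O(N)$. If $N\ll r$, the choice of the penalty forces this move to lose almost all coverage.

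We use this property twice. First, we preserve the total masses of the cells of a partition. Coverage can then drop only if actions meet the cells in small pieces. These pieces form a finer partition, and a deletion argument keeps the sum of the ranks of the cells close to $r$. Repeating this gives cells of size about $n/r$, of which a cheap action meets about $r/k$. Second, we preserve random statistics. The point must then move far, which shows that the polytope is wide in random directions. The result is a cell system with $W\approx\mu\approx n/k$, $Q\approx\mu/\sqrt r$ and $s\approx r/k$. The unknown rank $r$ cancels in Lemma 2. The full proof is in Appendix C. ∎

For the standard families, the cells can be read off a face of $P$, which gives a sharper statement (Appendix D).

**Theorem 2.** *Let $S$ be the set of source–sink paths of a directed acyclic graph, or the set of common bases or common independent sets of two matroids. For every $\alpha$ and every $T\ge d^8$,*
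$$R_T^*(S,\alpha)=\Omega\left(\Gamma_\alpha\sqrt T/\log^6d\right).$$

Theorem 1 of [20], with their parameter set to one, gives a semi-bandit algorithm whose regret against the best action $u$ is, for $T\ge d^2$,
$$O\Big(\sqrt T\max_{x\in P}\Big[\sum_{i\in Z}\sqrt{x_i}+\sum_{i\notin Z}(1-x_i)\log\frac{e}{1-x_i}\Big]\Big)=O\big(\Gamma_d\sqrt T\log d\big).$$
Taking the smallest $\varepsilon$ in Theorem 1 gives the announced characterization.

**Corollary 1.** *For every decision set and all $T\ge\exp(O(\log^{5/4}d))$, the minimax semi-bandit regret is $\Gamma_d\sqrt T$ up to a factor $d^{o(1)}$, uniformly in $S$ and $T$. For the families of Theorem 2 and $T\ge d^8$, the factor is polylogarithmic in $d$.*

For example, take a series–parallel network in which no link lies on all routes. Give each link the value $1$, a series composition the value $f_1+f_2$, and a parallel composition the value $\sqrt{f_1^2+f_2^2}$. By induction, the value of the network is $\max_{x\in P}\sum_i\sqrt{x_i}$. This is $\Theta(\Gamma_d)$, because two link-disjoint routes exist and hence $|u|\le2D$. The recursion therefore computes the minimax regret divided by $\sqrt T$, up to polylogarithmic factors.

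## 3 Semi-bandit problems with side observations

We now turn to upper bounds for $\alpha<d$. As Wen [19] showed, the correlations between the selected components matter here: an action wastes observations if all of its components reveal the same losses. Wen used negatively correlated sampling for $m$-sets. This is not available on general decision sets, so we use a variant of Bansal's sub-isotropic rounding [4].

Let $n(P')$ be the number of components that are not constant on a face $P'$ of $P$, and define
$$\nu(\alpha)=\max_{P':\,\dim P'\ge1}\ n(P')\min\left\{1,\frac{\alpha}{\dim P'}\right\}\le d.$$

### 3.1 Implicit exploration by sub-isotropic rounding

Let $\delta$ be the largest power of $1/2$ that is at most $1/(dT)$. The procedure Round$(x)$ starts at $y=x$ and repeats the following steps until $y$ is a vertex.

1. Let $P'$ be the smallest face containing $y$. Find a nonzero matrix $U\succeq0$ whose range is parallel to $P'$ and which satisfies $U\preceq\frac{n(P')}{\dim P'}\operatorname{diag}U$. Write $U=\sum_j\lambda_je_je_j^{\mathsf T}$ with $\lambda_j>0$ and unit vectors $e_j$.
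2. Let $t_j^\pm$ be the largest $t\le\delta$ with $y\pm te_j\in P$. Choose $j$ with probability proportional to $\lambda_j/(t_j^+t_j^-)$.
3. Move to $y+t_j^+e_j$ or $y-t_j^-e_j$, with the probabilities that preserve the mean.

The procedure does not use the observability graph.

Next, we give each component its own learning rate. For $a\ge\nu(\alpha)$, we choose $w\in[1,d]^d$ with $w_i=1$ outside $Z$ and
$$\max_{x\in P}\sum_{i\in Z}w_ix_i+\max_{\pi\in\Pi_a}\sum_{i\in Z}\frac{\pi_i}{w_i}\le2\Gamma_a.\tag{2}$$
Such weights exist by the minimax theorem, since $\min_{w\in[1,d]}(wx+\pi/w)\le x+2\sqrt{\pi x}+\pi/d$. Our regularizer is
$$\Psi(x)=\sum_iw_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big).$$
We estimate losses by truncated geometric resampling [16]. As in [7], the optimistic bias of the estimates replaces explicit exploration.

> **Algorithm 1: Round-IX**
>
> **Input:** weights $w$, learning rate $\eta\le1/2$. Set $M_i=\lfloor w_i/(2\eta)\rfloor$.
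>
> **For** $t=1,\dots,T$:
> 1. Compute $x_t=\arg\min_{x\in P}\ \eta\sum_{t'<t}\langle\hat\ell_{t'},x\rangle+\Psi(x)$.
> 2. Play $V_t=\text{Round}(x_t)$ and observe $G_t$. Let $O_{t,i}$ indicate that component $i$ was observed.
> 3. Draw $\max_iM_i$ further independent copies of Round$(x_t)$. Let $K_{t,i}$ be the index of the first copy that would have observed $i$, truncated at $M_i$.
> 4. Set $\hat\ell_{t,i}=K_{t,i}O_{t,i}(1+\ell_{t,i})-1$.

A linear optimization oracle for $S$ suffices for computing faces and solving the convex programs over $P$ [6], and $U$ is found by semidefinite programming. Ignoring numerical precision, the expected running time is polynomial in $d$ and $T$.

### 3.2 Performance guarantees for Round-IX

**Theorem 3.** *For $a\ge\nu(\alpha)$ and $\eta=\sqrt{(\log d)/T}\,/\,(2\log(dT))$, the regret of Round-IX satisfies*
$$R_T=O\left(\Gamma_a\sqrt{T\log d}\,\log(dT)\right).$$

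*Proof sketch.* By (2), the range of $\Psi$ is $O(\Gamma_a\log d)$. Both the bias and the variance of the estimates are controlled by $\sum_ix_{t,i}(1-x_{t,i})/(w_io_{t,i})$, where $o_{t,i}$ is the probability of observing $i$. Lemma 3 below and the graph lemma of [7] bound this sum by $O(\Gamma_a\log^2(dT))$. The full proof is in Appendix F. ∎

**Lemma 3.** *Let $x\in P$ and $a\ge\nu(\alpha)$. Then $V=\mathrm{Round}(x)$ is well defined, has mean $x$, and takes at most $d/\delta^2+2d$ steps in expectation. Moreover, there are $\pi\in\Pi_a$ and a partition of $\{i:x_i\ge\delta\}$ into at most $1+\log_2(1/\delta)$ groups such that, whenever $N$ is contained in one group and $i\in N$,*
$$\frac{x_i}{\mathbb P[V\cap N\ne\emptyset]}\le4x_i+16\pi_i+\frac{8a}{\alpha}\cdot\frac{x_i}{x(N)}.$$

By (1), we have $\Gamma_{\nu(\alpha)}=O(\Gamma_\alpha)$ whenever $\nu(\alpha)=O(\alpha+D)$. The edges of a matroid polytope change at most two components, and they span its faces, so $\nu(\alpha)\le2\alpha$ for matroids. For intersections of two matroids with actions of size at most $m$, Appendix D shows that $\nu(\alpha)\le\alpha+2m$. Combining Theorems 2 and 3 gives the main result of this section.

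**Corollary 2.** *Let $S$ be the set of bases or independent sets of any matroid. For every $\alpha$ and $T\ge d^8$, we have $R_T^*(S,\alpha)=\tilde\Theta(\Gamma_\alpha\sqrt T)$. The same holds for matroid intersections with $D=\Omega(m)$, such as rankings of $m$ items.*

In these cases, directed and changing graphs that are revealed late cost only logarithmic factors more than the worst fixed, known, undirected graph. For instance, if each of $m$ users is assigned one of $k_j\ge2$ options, then $\Gamma_\alpha$ is of order
$$\max\Big\{\sum_{j=1}^m\sqrt{a_j}\ :\ 1\le a_j\le k_j,\ \sum_ja_j\le m+\alpha\Big\}.$$

**Conclusion.** One concave program determines the long-horizon semi-bandit regret of every decision set, up to subpolynomial factors. A budget on that program accounts for side observations on matroids. It remains open whether the factor $d^{o(1)}$ can always be made polylogarithmic, what the rate is against oblivious adversaries, and what the rate is for intermediate $\alpha$ when $\nu(\alpha)\gg\alpha+D$.

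## A Proof of Lemma 1

Fix $I\subseteq[d]$ with $|I|=M$, and condition on $h$ outside $I$. For $g\in[0,1]^I$, let $Y(g)$ be the projection onto $I$ of the convex hull of the $\delta$-optimal elements when $h|_I=g$. If $y\in Y(g)$ and $y'\in Y(g')$, adding the two optimality inequalities gives
$$\langle g-g',y-y'\rangle\le2\delta.$$

Following Minty [14], we change variables from $(g,y)$ to $(g-y,y)$, which preserves volume. If $g-y=g'-y'$, then $\|y-y'\|_2^2\le2\delta$. Since $g-y\in[-1,1]^I$, we obtain
$$\int\operatorname{vol}Y(g)\,dg\le2^M(2\delta)^{M/2}\le(3\sqrt\delta)^M.$$
A full-dimensional polytope with integer vertices has volume at least $1/M!$. Hence $Y(g)$ is full-dimensional with probability at most $M!\,(3\sqrt\delta)^M$.

A set of affine dimension at least $M$ has a full-dimensional projection onto some $I$. The union bound finishes the proof, since $\binom dM M!\le d^M$. ∎

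## B Proof of Lemma 2

**The graph.** Distribute the cells among at most $\alpha$ disjoint cliques, with at most $\lceil q/\alpha\rceil$ cells in each. Put the remaining components into the first clique. An action *exposes* a row if it meets the clique containing that row's cell. A cheap action meets at most $s+1$ cliques, so it exposes at most $s'=2s\rho\lceil q/\alpha\rceil$ rows. Hence every action $v$ exposes at most $s'+d\sigma(v)$ rows.

**The losses.** For a small absolute constant $c_0>0$, put
$$H=\left\lceil\frac{4Q^2s'T}{W^2}\right\rceil,\qquad\beta=\frac{c_0W}{\rho\mu\sqrt{H\log d}},\qquad\lambda=\frac{\beta Wd}{8\rho}.$$
Since $W\le Q\sqrt d$ and $T\ge d$, we have $T/d\le H\le8Q^2s'T/W^2$. Also, $\|F(x-y)\|_1\le\rho\min\{2\mu,d\}$ for every $x\in P$. This bounds $W$, and gives $\beta\sqrt H\le1/2$ and $\lambda\le d^{5/2}/(8\sqrt T)$.

Draw $\theta$ uniformly. A row is *live* in round $t$ if it has been exposed in fewer than $H$ earlier rounds. Draw conditionally independent signs $Y_{t,j}$, with mean $\beta\theta_j$ if row $j$ is live and mean zero otherwise. With $c$ denoting the linear part of $\sigma$, set
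$$\ell_t=\lambda c-\frac1{2\rho}F^{\mathsf T}Y_t.$$
The assumption on $T$ gives $\ell_t\in[-1,1]^d$. We may reveal $Y_{t,j}$ for all exposed rows, since these signs determine the feedback.

Write $z=z(\theta)$, and let $f_j$ be the rows of $F$. The regret against $z$, averaged over $\theta$, is
$$\mathbb E\sum_t\Big[\lambda\sigma(V_t)-\lambda\sigma(z)+\frac\beta{2\rho}\sum_{j\text{ live}}\theta_j\langle f_j,z-y\rangle-\frac\beta{2\rho}\sum_{j\text{ live}}\theta_j\langle f_j,V_t-y\rangle\Big].\tag{3}$$

**The learner's gain.** Let $X_{t,j}$ be the sum of the signs revealed for row $j$ before round $t$ while it was live. The likelihood of $\theta$ factorizes over the rows. The posterior mean of $\theta_j$ is therefore $\tanh(X_{t,j}\operatorname{artanh}\beta)$, which is at most $2\beta|X_{t,j}|$ in absolute value.

Each $X_{t,j}$ has at most $H$ terms. The maximal Azuma–Hoeffding inequality and a union bound give
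$$\mathbb E\max_{t,j}|X_{t,j}|\le\beta H+O(\sqrt{H\log d})=O(\sqrt{H\log d}).$$
The history determines the live rows, and $V_t$ is independent of $\theta$ given the history. Thus, for small enough $c_0$,
$$\mathbb E\sum_{j\text{ live}}\theta_j\langle f_j,V_t-y\rangle\le O\big(\beta\rho\mu\sqrt{H\log d}\big)\le\frac W8.$$

**The comparator's gain.** The number $N$ of rows that ever stop being live is at most $(s'T+d\sum_t\sigma(V_t))/H$. In any round, removing such rows from $\langle\theta,F(z-y)\rangle$ costs at most
$$Q\sqrt N\le\frac W4+\frac{Q^2N}W\le\frac W2+\frac{Wd}{4T}\sum_t\sigma(V_t).$$
After summing over rounds, the last term is canceled by $\lambda\sum_t\sigma(V_t)$ in (3). Finally, $\lambda\sigma(z)\le\frac\beta{2\rho}\cdot\frac W8$.

It follows that (3) is at least
$$\frac{\beta T}{2\rho}\Big(W-\frac W2-\frac W8-\frac W8\Big)=\frac{\beta WT}{8\rho}=\Omega\Big(\frac{W^3}{\rho^2\mu Q}\sqrt{\frac T{s'\log d}}\Big).$$
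Some fixed $\theta$ achieves this average, and $z(\theta)$ is a mixture of actions. The lemma follows from $s'\le4s\rho/\min\{1,\alpha/q\}$. ∎

## C Full proof of Theorem 1

### C.1 Preliminary reductions

Let $\|v-u\|_1=D$ and $\ell_t=Y_t(v-u)$, with independent uniform signs $Y_t$. The learner's expected loss is zero, while the better of $u$ and $v$ has expected loss $-\frac D2\mathbb E|\sum_tY_t|$. Some fixed sequence of signs therefore shows that
$$R_T^*(S,\alpha)\ge D\sqrt{T/8}.\tag{4}$$
Since $\Gamma_\alpha\le2\sqrt d\,D$, we may assume in Theorems 1 and 2 that $d$ exceeds any given absolute constant. We may also assume that $\Gamma_\alpha>D$.

**Lemma 4.** *There are a set $A\subseteq Z$ of size $n\ge1$, an integer $k\ge1$ and a point $x\in P$ such that $x_i\ge1/k$ on $A$, every action has at most $16n/k$ components in $A$, and*
$$\Gamma_\alpha=O(D+\Lambda\log d),\qquad\text{where }\Lambda=\sqrt{n\min\{\alpha,n\}/k}.$$

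*Proof.* Maximize $\Lambda$ over the pairs $(A,k)$ for which some $x\in P$ has $x_i\ge1/k$ on $A$. In the definition of $\Gamma_\alpha$, the components with $x_i<d^{-2}$ contribute at most $1$. Each of the $O(\log d)$ remaining dyadic ranges of $x_i$ contributes at most $\sqrt2\Lambda$, by Cauchy–Schwarz. If $k<8$, the bound on the actions is automatic, and we are done.

Otherwise, as long as some action contains more than $8|A|/k$ remaining components of $A$, remove these components. If half of $A$ were removed, this would happen within $k'\le\lceil k/16\rceil<k/4$ steps. The removed components, together with the average of these $k'$ actions, would give a larger $\Lambda$. Hence at least half of $A$ remains, and the remainder has the required properties. ∎

We fix these objects and write
$$\mu=n/k,\qquad \operatorname{cov}(y)=\sum_{i\in A}\min\{1,ky_i\}.$$
Note that $1/16\le\mu\le D$. In particular, $k\le16d$ and $\Lambda\le\sqrt k\,D$.

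The next lemma is a form of the low-$M^*$ estimate from convex geometry (cf. [17]).

**Lemma 5.** *Let $\mathcal K\subseteq\mathbb R^q$ be compact and convex with $0\in\mathcal K$. Suppose that, for all $\theta_1,\dots,\theta_N\in\{\pm1\}^q$, some $\zeta\in\mathcal K$ satisfies $\|\zeta\|_2\ge Q$ and $\sum_l|\langle\theta_l,\zeta\rangle|\le NQ/5$. Then, for uniform $\theta$,*
$$W:=\mathbb E\max_{\zeta\in\mathcal K,\,\|\zeta\|_2\le Q}\langle\theta,\zeta\rangle\ge Q\sqrt{\frac N{32\log(2q)}}.$$

*Proof.* Draw the $\theta_l$ independently and uniformly, and scale the corresponding $\zeta$ to have norm $Q$. Khintchine's inequality gives $\mathbb E_\theta|\langle\theta,\zeta\rangle|\ge Q/\sqrt2$. With maxima over the same set as in the statement, symmetrization and contraction [10] give
$$\frac{NQ}2\le\mathbb E\max_\zeta\sum_l\big(\mathbb E_\theta|\langle\theta,\zeta\rangle|-|\langle\theta_l,\zeta\rangle|\big)\le2\,\mathbb E\max_\zeta\Big\langle\sum_l\theta_l,\zeta\Big\rangle.$$
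The coordinates of $\sum_l\theta_l$ are independent and symmetric. Conditioning on their absolute values and contracting again bounds the right side by $2W\,\mathbb E\|\sum_l\theta_l\|_\infty\le2W\sqrt{2N\log(2q)}$. ∎

### C.2 Choosing the penalty

**Lemma 6.** *Let $S'\subseteq S$, $y\in\operatorname{conv}S'$, $c\in\mathbb R^d$ and $\delta=d^{-30}$. Let $f_1,\dots,f_N\in[-d^{23},d^{23}]^d$ with $1\le N\le d$. There are a vector $c'$ with $\|c'-c\|_\infty\le1+d^{24}$ and a minimizer $z$ of $c'$ over $\operatorname{conv}S'$ such that*
$$\langle c,z\rangle+\sum_l|\langle f_l,z-y\rangle|\le\langle c,y\rangle+d,$$
*and the $\delta$-optimal elements of $S'$ for $c'$ span a linear space of dimension at most $4N$.*

*Proof.* Draw $h$ as in Lemma 1, and put $c_\lambda=c+h+\sum_l\lambda_lf_l$ for $\lambda\in[-1,1]^N$. Take a grid of mesh $\delta d^{-25}$ in this cube, with at most $(3d^{25}/\delta)^N$ points. An element that is $\delta$-optimal for $c_\lambda$ is $2\delta$-optimal at the nearest grid point. By Lemma 1, the probability that the $\delta$-optimal set has affine dimension at least $4N$ for some $\lambda$ is at most
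$$(3d^{25}/\delta)^N(3d\sqrt{2\delta})^{4N}=(972/d)^N<1.$$

Fix an $h$ outside this event. Let $(z,\lambda)$ be a saddle point of $\langle c+h,z\rangle+\sum_l\lambda_l\langle f_l,z-y\rangle$, minimized over $z\in\operatorname{conv}S'$ and maximized over $\lambda\in[-1,1]^N$. Take $c'=c_\lambda$. The saddle value is at most $\langle c+h,y\rangle$, which gives the inequality. ∎

By (4), Theorem 1 is trivial for $\varepsilon\ge1/2$. After doubling $\varepsilon$, we may therefore assume that $2(\log\log d/\log d)^{1/4}\le\varepsilon\le1$. Put
$$\Delta=d^\varepsilon,\qquad\gamma=d^{\varepsilon^2/2},\qquad L=10^5\log d.$$
For large $d$, the lower bound on $\varepsilon$ gives
$$L^{2+2/\varepsilon^2}\le\gamma\le\sqrt\Delta.\tag{5}$$
We also assume that $k\ge\Delta^3$, since otherwise (4) and $\Lambda\le\sqrt kD$ prove the theorem.

Call a triple $(\sigma,y_0,r)$ *admissible* if $\sigma$ is a penalty, $y_0\in P$, $1\le r\le n$, and

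- the restrictions of the cheap actions to $A$ span a space of dimension at most $r$;
- $\sigma(y_0)=0$ and $\operatorname{cov}(y_0)\ge n(r/n)^\varepsilon$.

Start from the admissible triple $(0,x,n)$. As long as possible, move to an admissible triple with $r'\le r/\Delta$ and $1+\|\sigma'\|\le d^{60}(1+\|\sigma\|)$. There are at most $1/\varepsilon$ moves, so the final triple $(\sigma,y_0,r)$ has $1+\|\sigma\|\le d^{60/\varepsilon}$. We fix it and write $n_*=n(r/n)^\varepsilon\ge n/\Delta$.

The support of $y_0$ has at least $n_*$ components in $A$. They are covered by at most $r$ cheap actions, namely those giving a basis on $A$. Hence $16\mu r\ge n_*$, and
$$r\ge k/(16\Delta)\ge4\Delta.\tag{6}$$

**Lemma 7.** *Let $y\in P$ vanish on $B\subseteq A$ and satisfy $\sigma(y)\le1$. Let $g_1,\dots,g_N\in[-d,d]^d$ with $1\le N\le r/(4\Delta)$. Then some $z\in P$ vanishes on $B$ and satisfies*
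$$\sigma(z)\le\sigma(y)+d^{-10},\qquad\sum_l|\langle g_l,z-y\rangle|\le d^{-10},\qquad\operatorname{cov}(z)\le n_*/\gamma^2.$$

*Proof.* Apply Lemma 6 to the actions that avoid $B$, with $c$ equal to $d^{11}$ times the linear part of $\sigma$ and with $f_l=d^{22}g_l$. This gives the first two inequalities. Define
$$\sigma'(v)=\langle c',v-z\rangle/\delta+(1+d\|c'\|_\infty/\delta)\,v(B).$$
This is a penalty with $\sigma'(z)=0$ and $1+\|\sigma'\|\le d^{60}(1+\|\sigma\|)$. Its cheap actions avoid $B$ and are $\delta$-optimal for $c'$, so they have rank at most $4N\le r/\Delta$. Since no further move is possible, $(\sigma',z,4N)$ is not admissible. Therefore $\operatorname{cov}(z)<n(4N/n)^\varepsilon\le n_*/\gamma^2$. ∎

### C.3 Refining the cells

Let $S_B$ be the set of cheap actions that avoid $B$. Let $\operatorname{rk}_B(C)$ be the dimension of the span of their restrictions to $C$.

A *configuration* consists of a set $B\subseteq A$, a list of $K\le k$ actions that avoid $B$, and a family $\mathcal C$ of disjoint nonempty cells in $A$. We require each component of $E=\bigcup\mathcal C$ to belong to exactly one member of the list. Let $p$ be the sum of the penalties of the list members, and let $\Phi=\sum_{C\in\mathcal C}\operatorname{rk}_B(C)$.

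**Lemma 8.** *For $j=0$, and for each integer $j\ge1$ with $\gamma^j\le r/(20\Delta)$, there is a configuration with cells of size at most $n/\gamma^j$ and*
$$|E|\ge n_*/L^{j+1},\qquad\Phi\le rL^j,\qquad p\le L^jd^{-9}.$$

*Proof.* All such $j$ are at most $2/\varepsilon^2$, so (5) gives $L^{j+2}\le\gamma$.

*The case $j=0$.* Write $y_0$ as a mixture of actions of penalty zero, and sample $k$ of them independently. In expectation they cover at least $(1-1/e)n_*$ components of $A$. Fix a sample that covers at least $n_*/2$. For some integer $b\ge0$, at least $n_*/(2+2\log_2k)$ components are covered a number of times in $[2^b,2^{b+1})$. If we keep each sampled action with probability $2^{-b-1}$, each of these components is covered exactly once with probability at least $1/6$. Some sublist therefore covers at least $n_*/L$ components of $A$ exactly once. Let them form a single cell, and take $B=\emptyset$.

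For the induction, take the configuration for $j$ and put $b=n/\gamma^{j+1}$. Let $y$ be the average of the list, so that $y_i=1/K$ on $E$. Put $\tau=p/K+d^{-10}$.

*Step 1: an action that meets the cells in small pieces.* Fix $E'\subseteq E$ with $|E'|\ge|E|/2$. For an action $v$, let $\operatorname{sm}(v)$ be the union of those sets $v\cap C\cap E'$, $C\in\mathcal C$, that have size at most $b$. We claim that some action $v$ avoiding $B$ satisfies
$$40\,|\operatorname{sm}(v)|\ge\frac{|E|}K\Big(1+\frac{\sigma(v)}\tau\Big)+|v\cap E|.\tag{7}$$

Apply Lemma 7 to $y$ and the indicator vectors of $E$, of $E'$, and of the sets $C\cap E'$ of size greater than $b$. There are at most $2+n/b\le3\gamma^{j+1}\le r/(4\Delta)$ of them. Let $V$ be a random action whose mean is the resulting point $z$.

Call a cell *bad* if the event $|V\cap C\cap E'|>b$ has probability at least $1/(2K)$. For such a cell, $z$ dominates $1/(2k)$ times the conditional mean of $V$ on this event. The cell thus contributes at least $b/2$ to $\operatorname{cov}(z)$. Since cells have size at most $\gamma b$, the total size of the bad cells is at most
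$$2\gamma\operatorname{cov}(z)\le2n_*/\gamma\le|E|/8.$$

Bad cells therefore contribute at most $|E|/(8K)+d^{-10}$ to $\mathbb E[|V\cap E'|-|\operatorname{sm}(V)|]$. The other cells contribute at most $|E'|/(2K)$. As $\mathbb E|V\cap E'|\ge|E'|/K-d^{-10}$, we get
$$\mathbb E|\operatorname{sm}(V)|\ge\frac{|E|}{8K}-2d^{-10}\ge\frac{|E|}{10K}.$$
The right side of (7), evaluated at $V$, has expectation at most $4|E|/K$. This proves the claim.

*Step 2: a new list.* Start with $E'=E$. Repeatedly choose $v$ as in (7) and remove $\operatorname{sm}(v)$ from $E'$. Stop after $K$ choices, or earlier if $|E'|<|E|/2$. We obtain actions $v_l$ and disjoint sets $\operatorname{sm}(v_l)$ of total size $e_1$, with $|E|/40\le e_1\le|E|$. Summing (7) gives
$$\sum_l|v_l\cap E|\le40e_1,\qquad\sum_l\sigma(v_l)\le40K\tau\le L^{j+1}d^{-9}<1.$$

At least half of these $e_1$ components belong to at most $80$ of the actions. Keep each action with probability $1/160$. Such a component of $\operatorname{sm}(v_l)$ is then covered by $v_l$ alone with probability at least $1/320$. Hence there is a sublist with nonempty sets $E_l\subseteq\operatorname{sm}(v_l)$ of total size $e_2\ge e_1/640$, such that $E_l$ meets no other member of the sublist.

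*Step 3: controlling the ranks.* Put $\vartheta=2(1+\log d)$ and $\Phi_l=\sum_{C\in\mathcal C}\operatorname{rk}_B(C\cap E_l)$. As long as some member has
$$\Phi_l>\vartheta\,\Phi\,|E_l|/e_2,$$
delete it, add $E_l$ to $B$, and recompute the ranks. The other members still avoid $B$.

After this deletion, the span on a cell $C$ lies in the kernel of the restriction to $C\cap E_l$. So $\Phi$ decreases by at least $\Phi_l$, and is multiplied by at most $\exp(-\vartheta|E_l|/e_2)$. Before each deletion we have $1\le\Phi\le d$, since the list members belong to $S_B$. Also, $\Phi_l\le\Phi$ implies that each deleted set has size less than $e_2/\vartheta$. The deleted sets thus have total size at most $e_2(\log d+1)/\vartheta=e_2/2$.

Take the nonempty sets $C\cap E_l$ of the surviving members as the new cells. Each has size at most $b$, and their total size is at least $|E|/51200\ge|E|/L$. The sum of their ranks is $\sum_l\Phi_l\le\vartheta\Phi\le rL^{j+1}$. ∎

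### C.4 Completing the cell system

Take the configuration for the largest $j$ in Lemma 8. By (5), its cells have size at most $20\gamma\Delta n/r\le\Delta^2n/r$, and
$$|E|\ge n_*/\gamma\ge n/\Delta^2,\qquad\Phi\le r\Delta,\qquad p\le d^{-8}.$$
Let $y$ be the average of its list. The penalty of our cell system is $\sigma(v)+v(B)$, whose cheap actions are exactly $S_B$.

**The cells.** Discard the cells of rank greater than $\rho=4\Delta^5$. Their total size is at most $n/(4\Delta^2)\le|E|/4$.

Next, put $b_0=n/(4\Delta^3r)$. As long as some $v\in S_B$ and some cell $C$ have $0<|v\cap C|<b_0$, remove $v\cap C$ from $C$. Each removal lowers the rank of that cell, so at most $b_0\Phi\le|E|/4$ components are removed. Drop the empty cells.

The union $E^*$ of the remaining cells has size at least $|E|/2$. Every action in $S_B$ meets at most $s=16\mu/b_0=64\Delta^3r/k$ of them, and $s\ge1$ by (6).

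**The matrix.** For each cell $C$, equip the span of the restrictions of $S_B$ to $C$ with the $\ell_1$ norm. Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma). By Hahn–Banach, these functionals are given by vectors in $[-1,1]^C$. We use them as the rows of $F$. Each cell has between $1$ and $\rho$ rows, $q\le\min\{n,r\Delta\}$, and
$$\|F(z-y)\|_1\ge\sum_{i\in E^*}|z_i-y_i|\qquad\text{for all }z\in\operatorname{conv}S_B.\tag{8}$$

**The width.** We check the hypothesis of Lemma 5 for
$$\mathcal K=\{F(z-y):z\in\operatorname{conv}S_B,\ \sigma(z)\le2d^{-8}\},\qquad N=\Big\lfloor\frac r{4\Delta}\Big\rfloor,\qquad Q=\frac\mu{8\Delta^3\sqrt r}.$$
Given $\theta_1,\dots,\theta_N$, apply Lemma 7 with $g_l=F^{\mathsf T}\theta_l$. The resulting point has $\operatorname{cov}(z)\le|E|/\gamma\le|E^*|/2$. Since $y_i\ge1/k$ on $E^*$,
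$$\sum_{i\in E^*}|z_i-y_i|\ge\frac{|E^*|-\operatorname{cov}(z)}k\ge\frac\mu{4\Delta^2}.$$

Write $z$ as the mean of a random action, and let $\tilde z$ be its mean conditional on being cheap. Then $\tilde z\in\operatorname{conv}S_B$ and $\sigma(\tilde z)\le\sigma(z)\le2d^{-8}$. Markov's inequality gives $\|\tilde z-z\|_1\le2d^{-7}$. By (8), the point $\zeta=F(\tilde z-y)\in\mathcal K$ satisfies
$$\|\zeta\|_2\ge\frac\mu{8\Delta^2\sqrt q}\ge Q,\qquad\sum_l|\langle\theta_l,\zeta\rangle|\le d^{-10}+2Nd^{-6}\le\frac{NQ}5.$$

By (6), $N\ge r/(8\Delta)$. Lemma 5 and (5) now give the third condition of a cell system, with $W=\mu/\Delta^4$.

We have built a cell system with parameters $(16\mu,\rho,s,Q,W)$, whose penalty has norm at most $d^{60/\varepsilon}$. For $T\ge d^{126/\varepsilon}$, Lemma 2 gives
$$R_T^*(S,\alpha)=\Omega\Big(\Delta^{-24}\mu\sqrt{kT\min\{1,\alpha/n\}}\Big)=\Omega\big(\Delta^{-24}\Lambda\sqrt T\big).$$
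Together with (4) and Lemma 4, this proves the theorem. ∎

## D Full proof of Theorem 2

**Faces.** We use the standard descriptions of these polytopes [18]. A face of a path polytope consists of the unit flows on a subset of the arcs. For a matroid intersection, the affine hull of a face is defined by equations $x_i=0$ and by the tight rank inequalities of two chains of sets.

In both cases, summing at most $d$ tight inequalities shows that each face is the zero set in $P$ of an integer-valued penalty with $\|\sigma\|\le d$.

In both cases, the directions of a face are also the circulations of a directed multigraph whose arcs are the components that do not vanish on the face. For matroid intersections, the consecutive differences of the chains form two families of disjoint sets. These sets are the vertices. Each component is an arc from its set in the first family to its set in the second, with one extra vertex for all missing endpoints.

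Each of these sets has integer mass on the face. If actions have size at most $m$, at most $2m$ of the sets can therefore contain a nonconstant component. This gives $\dim P'\ge n(P')-2m$, and hence the bound $\nu(\alpha)\le\alpha+2m$ used in Section 3.2.

The coordinate functionals on a space of circulations form a cographic matroid, and so does any subset of them. A simple cographic matroid of rank $r$ has at most $3r$ elements, since it comes from a graph with no cuts of size one or two. Parallel nonconstant $0/1$ coordinates are equal or complementary on the face. Consequently, if the projection of a face onto $A$ has dimension $r$, its nonconstant components in $A$ fall into at most $6r$ *classes* of components that coincide on the face.

**The cell system.** Take $A,n,k$ from Lemma 4. By (4), we may assume that $k\ge1000$. Choose a face $P'$ and a point $y\in P'$ that maximize
$$\operatorname{cov}(y)/(1+r)^{1/\log d},$$
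where $r$ is the dimension of the projection of $P'$ onto $A$. Then $n_*:=\operatorname{cov}(y)\ge n/8$. The support of $y$ in $A$ is covered by $r+1$ actions, so $r+1\ge k/128$ and $r\ge k/200\ge5$.

Let $\sigma$ be the penalty that defines $P'$. Let the cells be the classes of size at least $n_*/(24r\log d)$, and let the rows of $F$ be their indicator vectors. Then $\rho=1$, $q\le\min\{n,6r\}$, and we may take $s=O(r\log d/k)$.

Put $N=\lfloor r/4\rfloor$. Given $\theta_1,\dots,\theta_N$, let $z$ be a vertex of
$$\{z\in P':\langle\theta_l,F(z-y)\rangle=0\text{ for all }l\}.$$
It lies in a face of $P$ of dimension at most $N$. By maximality,
$$\operatorname{cov}(z)\le2^{-1/\log d}n_*\le n_*-\frac{n_*}{2\log d}.$$
The classes that are not cells account for at most $n_*/(4\log d)$ of this decrease. Hence there is at least one cell, and $\|F(z-y)\|_1\ge n_*/(4k\log d)$.

Lemma 5 applies to $\mathcal K=F(P'-y)$ with $Q=n_*/(4k\sqrt{6r}\log d)$, and gives $W=\Omega(\mu/\log^{3/2}d)$. For $T\ge d^8$, Lemma 2 yields $R_T^*(S,\alpha)=\Omega(\Lambda\sqrt T/\log^{9/2}d)$. We conclude with (4) and Lemma 4. ∎

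## E Proof of Lemma 3

**The walk.** We first show that $U$ exists, by the duality argument underlying [4]. Work on the $n=n(P')$ nonconstant components, and put $r=\dim P'$. If there were no suitable $U$ of trace one, separation would give $M\succeq0$ with $\langle M,\frac nr\operatorname{diag}U-U\rangle<0$ for all $U\succeq0$ of trace one with range parallel to $P'$. By compactness, we may take $M\succ0$. Then $e^{\mathsf T}Me>\frac nr\,e^{\mathsf T}(\operatorname{diag}M)e$ for all nonzero $e$ in a space of dimension $r$. So $(\operatorname{diag}M)^{-1/2}M(\operatorname{diag}M)^{-1/2}$ has $r$ eigenvalues greater than $n/r$. This is impossible, since its trace is $n$.

Each step has mean zero, length at most $\delta$, and covariance proportional to $U$. Given $j$, the step either surely has length $\delta$, or reaches a smaller face with probability at least $1/2$. The expected sum of the squared step lengths is at most $d$, and the dimension drops at most $d$ times. This bounds the expected number of steps and shows that $\mathbb EV=x$.

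**The groups.** Let $\tau$ be the first time at which at most $a$ components are fractional. Let $\pi_i$ be the probability that $i$ is one of them, so that $\pi\in\Pi_a$. Before time $\tau$, we have $n(P')>a\ge\nu(\alpha)$, and therefore $U\preceq(a/\alpha)\operatorname{diag}U$.

For a power of two $\xi\in[\delta,1]$, let $Y_i(\xi)$ be coordinate $i$ of the walk, stopped at time $\tau$ or when it first is at least $\xi$, whichever comes first. For $x_i\ge\delta$, let $\xi_i$ be the largest $\xi$ with
$$\mathbb E\big[Y_i(\xi)\mathbf 1\{Y_i(\xi)\ge\xi\}\big]\ge x_i/2.$$
Every $\xi\le x_i$ qualifies. Hence $\xi_i$ exists, $x_i\le2\xi_i$, and $Y_i(\xi_i)\le2\xi_i$. We group the components by the value of $\xi_i$.

If $\xi_i<1$, the event $0<Y_i(2\xi_i)<2\xi_i$ carries more than half of the mean $x_i$. On this event, $i$ is fractional at time $\tau$, so $\pi_i\ge x_i/(4\xi_i)$. In all cases,
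$$x_i/\xi_i\le x_i+4\pi_i.\tag{9}$$

**Hitting a set.** Let $N$ lie in the group with value $\xi$, and put $Y=\sum_{i\in N}Y_i(\xi)$. At each step, apply the covariance bound to the coordinates in $N$ that have not yet been stopped. Summing over the steps gives
$$\operatorname{Var}Y\le\frac a\alpha\sum_{i\in N}\operatorname{Var}Y_i(\xi)\le\frac{2a}\alpha\,\xi\,x(N).$$
Let $\mathcal E$ be the event that $Y_i(\xi)\ge\xi$ for some $i\in N$. Since $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge x(N)/2$, Cauchy–Schwarz gives
$$\frac1{\mathbb P[\mathcal E]}\le4+\frac{8a\xi}{\alpha\,x(N)}.$$
The first coordinate in $N$ to reach $\xi$ ends at $1$ with conditional probability at least $\xi$. So $\mathbb P[V\cap N\ne\emptyset]\ge\xi\,\mathbb P[\mathcal E]$, and the lemma follows from (9). ∎

## F Full proof of Theorem 3

Components that are constant on $S$ play no role in $\Psi$ or in the regret. Put $z_{t,i}=\eta\hat\ell_{t,i}/w_i$. The choice of $M_i$ gives $|z_{t,i}|\le1$ and $M_i\ge w_i/(4\eta)$. The standard bound for Follow-the-Regularized-Leader [9, Chapter 28] gives, for every $v\in S$,
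$$\sum_t\langle\hat\ell_t,x_t-v\rangle\le\frac{-\min_P\Psi}\eta+\frac1\eta\sum_{t,i}w_i\Big(\log(1-x_{t,i}+x_{t,i}e^{-z_{t,i}})+x_{t,i}z_{t,i}\Big).$$
The expression in parentheses is the log moment generating function of a centered Bernoulli variable. Since $e^y\le1+y+y^2$ on $[-1,1]$, it is at most $x_{t,i}(1-x_{t,i})z_{t,i}^2$.

The binary entropy of $x_i$ is at most $2|x_i-u_i|\log d+d^{-2}$. By (2), we get $-\min_P\Psi=O(\Gamma_a\log d)$.

**Bias and variance.** Fix a round, condition on the past and on $(\ell_t,G_t)$, and drop the index $t$. With $o_i=\mathbb EO_i\ge x_i$, we have
$$\ell_i-\mathbb E\hat\ell_i=(1+\ell_i)(1-o_i)^{M_i}\ge0.$$
The estimates are thus optimistic, and the bias on the comparator can be dropped. For $x_i\ge\delta$, we use $Mo(1-o)^{M-1}\le1$ and $\mathbb EK_i^2\le2/o_i^2$ to get
$$\ell_i-\mathbb E\hat\ell_i\le\frac{8\eta(1-x_i)}{w_io_i},\qquad\mathbb E\hat\ell_i^2\le\frac9{o_i}.$$
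A component with $x_i<\delta$ contributes at most $2\delta$ through its bias and at most $\delta\,\mathbb E|\hat\ell_i|\le3\delta$ through its variance. Hence
$$R_T\le\frac{O(\Gamma_a\log d)}\eta+17\eta\,\mathbb E\sum_tJ_t+5,\qquad J_t=\sum_{i:\,x_{t,i}\ge\delta}\frac{x_{t,i}(1-x_{t,i})}{w_io_{t,i}}.\tag{10}$$

**The graph term.** We use Lemma 1 of [7] with $m=1$. It states that, for a directed graph with independence number at most $\alpha$, nonnegative $p_i$ with sum at most one, and $c>0$,
$$\sum_i\frac{p_i}{p_i+\sum_{j\ne i:\,j\to i}p_j+c}\le2\alpha\log\Big(1+\frac{\lceil d^2/c\rceil+d}\alpha\Big)+2.$$

For $x_i\ge\delta$, let $N_i$ consist of $i$ and its in-neighbors in the same group of Lemma 3. Put
$$\pi_i'=\min\Big\{1,\frac{8a}\alpha\cdot\frac{x_i}{x(N_i)}\Big\},$$
and set $\pi_i'=0$ for the other components. Apply the graph lemma to each group, with $p=x/d$ on the group, $p=0$ elsewhere, and $c=\delta/d$. Since $x(N_i)\ge\delta$, this gives $\sum_i\pi_i'=O(a\log^2(dT))$. Thus $\pi'$ is $O(\log^2(dT))$ times an element of $\Pi_a$.

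Lemma 3 and $o_i\ge x_i$ give $x_i/o_i\le4x_i+16\pi_i+\pi_i'$. By (2), the components in $Z$ contribute $O(\Gamma_a\log^2(dT))$ to $J_t$. The other components contribute at most $\sum_{i\notin Z}(1-x_i)\le D$. Substituting these bounds and the value of $\eta$ into (10) proves the theorem. ∎
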